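# PAC-Bayesian Analysis of Co-clustering by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization bound of Seldin and Tishby (2010, Theorem 7) for discriminative prediction with co-clustering. The setting is theirs: finite input and label spaces, an i.i.d. sample, and a loss in $[0,1]$. We obtain the original constants for every dimension and sample size, simultaneously for all soft clusterings and all numbers of clusters.

The proof compares a clustering with its blind copy, which assigns rows and columns to clusters without looking at their identities. The divergence between the two is exactly the mutual information term of the bound. The blind copy is invariant under permutations, so it is dominated by a fixed prior that cuts the matrix at random and shuffles it. This replaces the counting of partitions and the entropy estimates of the original proof. We also prove the required moment inequality, without Stirling's formula. The same argument applies to estimating the distribution of the cluster variables, and to graph clustering without self-loops.

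**Keywords:** co-clustering, PAC-Bayesian bounds, mutual information, permutation invariance

## 1. Introduction

A model that groups viewers and movies into clusters can predict a missing rating from the ratings observed in the same pair of clusters. How far can its training error be trusted? Consider first a model that sends every viewer to a cluster by rolling the same die, and treats the movies likewise. Such a model can remember nothing about an individual viewer or movie, so it has little room to overfit, even if the dice are chosen after seeing the data. A useful model rolls a different die for each viewer and each movie. We should expect it to pay for the distance between these individual dice and the common ones.

The main theorem of Seldin and Tishby (2010), which builds on Seldin and Tishby (2008) and Seldin (2009), says that the price is the mutual information between the identities and the clusters. This result, their Theorem 7, underlies their collaborative filtering algorithm and their experiments. Their proof is the simplest one we are aware of. It applies the PAC-Bayesian theorem (McAllester, 1999; Seeger, 2002; Maurer, 2004) to a prior built by counting partitions with given cluster sizes. The mutual information emerges at the end, as the difference of two separately estimated entropies.

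We show that the argument with dice is already almost a proof. The mutual information is, by definition, the average divergence from the individual dice to their mean. The only obstacle is that this mean depends on the sample, so it cannot serve as a prior. Symmetry removes the obstacle. A model with common dice is unaffected by reordering the rows and columns, and up to such a reordering a co-clustering is just a list of cut points and a table of labels.

Section 2 proves the moment inequality for a single hypothesis. Section 3 states and proves the bound. These two sections rely only on calculus, the inequalities of Jensen and Markov, and the convexity of the KL-divergence. Section 4 gives two further applications, and Section 5 compares the proof with earlier work.

## 2. The Moment Inequality for a Single Hypothesis

We write $KL$ for the Kullback–Leibler divergence and $kl(a\|b)$ for the divergence between Bernoulli distributions with means $a$ and $b$. Both are jointly convex. The following inequality is known (Maurer, 2004; Germain et al., 2015).

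**Lemma 1** *Let $N\ge1$ and let $\hat\mu$ be the average of $N$ i.i.d. variables with values in $[0,1]$ and mean $\mu$. Then*

$$\mathbb E\, e^{N kl(\hat\mu\|\mu)}\le 2\sqrt N .$$

**Proof** If $\mu\in\{0,1\}$, the expectation is 1, so assume $0<\mu<1$. Replace each variable by an independent coin toss whose bias is the value of that variable. The function $a\mapsto e^{Nkl(a\|\mu)}$ is convex, so by Jensen's inequality this does not decrease the expectation. The number of heads equals $k$ with probability $b_k(\mu)$, where $b_k(\theta)=\binom Nk\theta^k(1-\theta)^{N-k}$. Since $e^{Nkl(k/N\|\mu)}=b_k(k/N)/b_k(\mu)$, it suffices to bound $\sum_{k=0}^N b_k(k/N)$.

We have $b_k'(\theta)=b_k(\theta)\frac{k-N\theta}{\theta(1-\theta)}$. Thus $b_k$ increases up to $k/N$ and decreases afterwards, so

$$2b_k(k/N)=b_k(0)+b_k(1)+\int_0^1|b_k'(\theta)|\,d\theta .$$

Sum over $k$ and use the symmetry $\theta\leftrightarrow1-\theta$. With $T_\theta\sim\mathrm{Binomial}(N,\theta)$, this gives

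$$\sum_k b_k(k/N)=1+\int_0^{1/2}\frac{\mathbb E|T_\theta-N\theta|}{\theta(1-\theta)}\,d\theta .$$

The numerator is at most $2N\theta(1-\theta)$, by the triangle inequality over the $N$ tosses. It is also at most the standard deviation $\sqrt{N\theta(1-\theta)}$. Since $1-\theta\ge\frac12$, we get

$$\sum_k b_k(k/N)\le 1+\int_0^{1/(2N)}2N\,d\theta+\int_{1/(2N)}^{1/2}\sqrt{\frac{2N}{\theta}}\,d\theta=1+1+(2\sqrt N-2)=2\sqrt N. \qquad\blacksquare$$

## 3. Analysis of Co-clustering by Symmetry

We first state the bound. We then define the blind copy and the prior, and give the proofs.

### 3.1 The Bound for Discriminative Prediction

Let $\mathcal X_i=\{1,\dots,n_i\}$ for $i=1,\dots,d$. Let $\mathcal Y$ be a finite label set and $l:\mathcal Y\times\mathcal Y\to[0,1]$ a loss function. We write $x=(x_1,\dots,x_d)$. A sample of $N\ge1$ pairs $(x,y)$ is drawn i.i.d. from an arbitrary distribution $p$, and $\hat p$ denotes its empirical distribution.

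A *co-clustering model* $\mathcal Q$ consists of:

- positive integers $m_1,\dots,m_d$;
- a distribution $q_i(\cdot|x_i)$ on $\{1,\dots,m_i\}$ for every $i$ and every $x_i\in\mathcal X_i$;
- a distribution $q(\cdot|c)$ on $\mathcal Y$ for each of the $M=\prod_i m_i$ tuples $c=(c_1,\dots,c_d)$.

The model predicts a random label $Y'$ with distribution

$$q(y'|x)=\sum_c q(y'|c)\prod_{i=1}^d q_i(c_i|x_i). \tag{1}$$

Its expected loss $L(\mathcal Q)$ and empirical loss $\hat L(\mathcal Q)$ are the means of $l(Y,Y')$ when $(X,Y)$ follows $p$ and $\hat p$, respectively. Define

$$\bar q_i(c_i)=\frac1{n_i}\sum_{x_i}q_i(c_i|x_i),\qquad \bar I(X_i;C_i)=\frac1{n_i}\sum_{x_i}KL\big(q_i(\cdot|x_i)\,\|\,\bar q_i\big).$$

The second quantity is the mutual information between a uniformly random element of $\mathcal X_i$ and its cluster.

**Theorem 2 (Seldin and Tishby, 2010, Theorem 7)** *In the above setting, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample, all co-clustering models $\mathcal Q$ satisfy*

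$$kl\big(\hat L(\mathcal Q)\|L(\mathcal Q)\big)\le\frac{\sum_{i=1}^d\big(n_i\bar I(X_i;C_i)+m_i\ln n_i\big)+M\ln|\mathcal Y|+\frac12\ln(4N)-\ln\delta}{N}. \tag{2}$$

*Remark:* Every part of $\mathcal Q$, including the numbers $m_i$, may be chosen after seeing the sample.

### 3.2 Hypothesis Space and the Blind Copy

A *hypothesis* $h$ consists of a partition of each $\mathcal X_i$ into nonempty, unnamed blocks, together with a label for each cell of the resulting grid. It predicts the label $h(x)$ of the cell containing $x$, and its losses are denoted by $L(h)$ and $\hat L(h)$. Let $\mathcal H$ be the finite set of all hypotheses.

A tuple $\sigma=(\sigma_1,\dots,\sigma_d)$ of permutations of $\mathcal X_1,\dots,\mathcal X_d$ acts on $\mathcal H$ by moving each cell together with its label. We call a distribution on $\mathcal H$ *symmetric* if it is invariant under this action, that is, constant on every orbit.

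Given a model $\mathcal Q$, we can make all of its random choices in advance. Draw, independently,

$$a_i(x_i)\sim q_i(\cdot|x_i)\quad\text{for all }i,x_i,\qquad\qquad g(c)\sim q(\cdot|c)\quad\text{for all }c.$$

We write $\mathcal Q(\omega)$ for the distribution of $\omega=(a_1,\dots,a_d,g)$. Each $\omega$ determines a hypothesis $h_\omega$. Its blocks along dimension $i$ are the nonempty level sets of $a_i$, of which there are at most $m_i$. Its labels are given by $h_\omega(x)=g(a_1(x_1),\dots,a_d(x_d))$.

The *blind copy* $\bar{\mathcal Q}$ is the model obtained by replacing every $q_i(\cdot|x_i)$ with $\bar q_i$, leaving the label distributions unchanged.

**Lemma 3** *For every model $\mathcal Q$:*

*(a) $L(\mathcal Q)=\mathbb E_{\mathcal Q}L(h_\omega)$ and $\hat L(\mathcal Q)=\mathbb E_{\mathcal Q}\hat L(h_\omega)$.*

*(b) As distributions of $\omega$, $KL(\mathcal Q\|\bar{\mathcal Q})=\sum_i n_i\bar I(X_i;C_i)$.*

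*(c) The distribution of $h_\omega$ under $\bar{\mathcal Q}$ is symmetric.*

### 3.3 A Prior that Dominates Symmetric Distributions

Let $\mathcal P$ be the distribution of the hypothesis produced by the following three steps, with all choices made independently.

1. **Cut** each of the $n_i-1$ gaps between consecutive elements of $\mathcal X_i$ with probability $1/n_i$. This partitions each $\mathcal X_i$ into intervals.
2. **Label** each cell with a uniformly random element of $\mathcal Y$.
3. **Shuffle** the result by a uniformly random $\sigma$.

The last step makes $\mathcal P$ symmetric. It depends neither on the sample nor on the numbers of clusters.

**Lemma 4** *Let $\mathcal R$ be a symmetric distribution supported on hypotheses with at most $m_i$ blocks along each dimension $i$. Then for all $h\in\mathcal H$,*

$$\mathcal R(h)\le B\,\mathcal P(h),\qquad\text{where } B=|\mathcal Y|^M\prod_{i=1}^d n_i^{m_i}.$$

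#### 3.3.1 Proofs

**Proof of Lemma 3** (a) For fixed $x$, the variables $a_1(x_1),\dots,a_d(x_d)$ and $g$ are independent, so $h_\omega(x)$ has distribution (1).

(b) Divergences of product distributions add over the coordinates. The coordinate $a_i(x_i)$ contributes $KL(q_i(\cdot|x_i)\|\bar q_i)$, and the coordinates $g(c)$ contribute zero.

(c) Applying $\sigma$ to $h_\omega$ amounts to replacing each $a_i$ by $a_i\circ\sigma_i^{-1}$. Under $\bar{\mathcal Q}$ the values of $a_i$ are i.i.d., so this preserves the distribution of $\omega$. ∎

**Proof of Lemma 4** Suppose $\mathcal R(h)>0$. Let $k_i\le m_i$ be the numbers of blocks of $h$, and let $O$ be its orbit. Sorting each $\mathcal X_i$ block by block gives a hypothesis $h^*\in O$ whose blocks are intervals.

Along dimension $i$, Step 1 makes the $k_i-1$ cuts of $h^*$ with probability $n_i^{-(k_i-1)}$. Independently, it makes no other cut with probability at least $1-\frac{n_i-1}{n_i}=\frac1{n_i}$, by the union bound. Step 2 then matches the labels of $h^*$ with probability at least $|\mathcal Y|^{-M}$. Step 3 stays within the orbit. Hence $\mathcal P(O)\ge1/B$. Both distributions are constant on $O$, so

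$$\frac{\mathcal R(h)}{\mathcal P(h)}=\frac{\mathcal R(O)}{\mathcal P(O)}\le B. \qquad\blacksquare$$

**Proof of Theorem 2** For every function $\phi:\mathcal H\to\mathbb R$ and every model $\mathcal Q$,

$$\begin{aligned}
\mathbb E_{\mathcal Q}\,\phi(h_\omega)-\sum_i n_i\bar I(X_i;C_i)
&=\mathbb E_{\mathcal Q}\ln\left(\frac{\bar{\mathcal Q}(\omega)}{\mathcal Q(\omega)}\,e^{\phi(h_\omega)}\right)\\
&\le\ln\mathbb E_{\bar{\mathcal Q}}\,e^{\phi(h_\omega)}\\
&\le\ln B+\ln\mathbb E_{\mathcal P}\,e^{\phi(h)} .
\end{aligned}\tag{3}$$

The first line is Lemma 3(b), the second is Jensen's inequality, and the third follows from Lemmas 3(c) and 4.

Take $\phi(h)=N\,kl(\hat L(h)\|L(h))$, which is almost surely finite. By Lemma 1, the expectation of $\mathbb E_{\mathcal P}e^{\phi(h)}$ over the sample is at most $2\sqrt N$. By Markov's inequality, $\mathbb E_{\mathcal P}e^{\phi(h)}\le2\sqrt N/\delta$ with probability at least $1-\delta$. This event does not involve $\mathcal Q$. On it, Lemma 3(a), the convexity of $kl$, and (3) give, for all $\mathcal Q$,

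$$N\,kl\big(\hat L(\mathcal Q)\|L(\mathcal Q)\big)\le\mathbb E_{\mathcal Q}\,\phi(h_\omega)\le\sum_i n_i\bar I(X_i;C_i)+\ln B+\ln\frac{2\sqrt N}{\delta}.$$

This is (2). ∎

*Remark:* In Lemma 4, the probability of making no other cut is also at least $(1-1/n_i)^{n_i-1}\ge1/e$. So the same proof gives (2) with $m_i\ln n_i$ reduced to $(m_i-1)\ln n_i+\min\{1,\ln n_i\}$.

## 4. Analysis of Density Estimation and Graph Clustering

The proof of Theorem 2 is complete. We now show that its argument also gives two companion results.

### 4.1 The Distribution of the Cluster Variables

Suppose there are no labels, which we model by taking $|\mathcal Y|=1$. Let $p_{\mathcal Q}(c)=\sum_x p(x)\prod_i q_i(c_i|x_i)$, and define $\hat p_{\mathcal Q}$ in the same way from $\hat p$.

**Theorem 5** *For an i.i.d. sample of size $N$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all models $\mathcal Q$ satisfy*

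$$KL(\hat p_{\mathcal Q}\|p_{\mathcal Q})\le\frac{\sum_i\big(n_i\bar I(X_i;C_i)+m_i\ln n_i\big)+(M-1)\ln(N+1)-\ln\delta}{N}.$$

**Proof** Let $K(h)$ be the number of cells of $h$, and let $p_h$ and $\hat p_h$ be the induced distributions on the cells. In $\mathbb E\,e^{N KL(\hat p_h\|p_h)}$, each possible vector of cell counts contributes its multinomial probability under its own frequencies, which is at most 1. There are at most $(N+1)^{K(h)-1}$ such vectors. Thus

$$\phi(h)=N\,KL(\hat p_h\|p_h)-(K(h)-1)\ln(N+1)$$

satisfies $\mathbb E\,e^{\phi(h)}\le1$. By Markov's inequality, $\mathbb E_{\mathcal P}e^{\phi(h)}\le1/\delta$ with probability at least $1-\delta$.

The distributions $\hat p_{\mathcal Q}$ and $p_{\mathcal Q}$ are the averages, over $\omega\sim\mathcal Q$, of the images of $\hat p$ and $p$ under $(a_1,\dots,a_d)$. These images differ from $\hat p_{h_\omega}$ and $p_{h_\omega}$ only by the naming of cells and by empty cells. Convexity and $K(h_\omega)\le M$ therefore give

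$$N\,KL(\hat p_{\mathcal Q}\|p_{\mathcal Q})\le\mathbb E_{\mathcal Q}\,\phi(h_\omega)+(M-1)\ln(N+1).$$

Now apply (3). ∎

With $\delta/(d+1)$ in place of $\delta$, this is inequality (28) of Seldin and Tishby (2010), and the count of vectors above is the one they use. We do not treat their subsequent extrapolation and smoothing over $\mathcal X_1\times\dots\times\mathcal X_d$.

### 4.2 Graph Clustering

Now let $x_1$ and $x_2$ be the endpoints of an edge in a single set of $n$ nodes, and let $\mathcal Y$ be a finite set of edge weights. A graph clustering model with $m$ clusters predicts by (1), with $d=2$ and $q_1=q_2$.

**Theorem 6** *Assume that the loss takes values in $[0,1]$ and that $x_1\ne x_2$ almost surely under $p$. For an i.i.d. sample of size $N$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all graph clustering models satisfy*

$$kl\big(\hat L(\mathcal Q)\|L(\mathcal Q)\big)\le\frac{n\bar I(X;C)+m\ln n+m^2\ln|\mathcal Y|+\frac12\ln(4N)-\ln\delta}{N}.$$

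**Proof** Repeat Section 3 with one partition, one assignment $a$, one set of cuts and one permutation. The cells are the ordered pairs of blocks. Lemma 3(a) holds because $a(x_1)$ and $a(x_2)$ are independent when $x_1\ne x_2$. The divergence in Lemma 3(b) becomes $n\bar I(X;C)$, and Lemma 4 holds with $B=n^m|\mathcal Y|^{m^2}$. The other steps are unchanged. ∎

This is the bound in Theorem 13 of Seldin and Tishby (2010). Their statement does not exclude self-loops. Our proof needs the exclusion, because on a self-loop (1) draws two independent clusters for the same node.

## 5. Related Work

The closest work is the original proof. The table shows where each term of (2) comes from in the two arguments.

| Term | Seldin and Tishby (2010) | This paper |
|---|---|---|
| $n_i\bar I(X_i;C_i)$ | Entropy bound on multinomial coefficients, bias of the empirical entropy (Paninski, 2003), and an estimate of the posterior entropy by the method of types | An identity, Lemma 3(b) |
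| $m_i\ln n_i$ | Count of cluster size profiles, and a prior on $m_i$ | Probability of one set of cuts |
| $M\ln\lvert\mathcal Y\rvert$ | Uniformly random labels | The same |
| $\frac12\ln(4N)$ | Quoted from Maurer (2004), who uses Stirling's formula and assumes $N\ge8$ | Proved in Lemma 1 for all $N\ge1$ |

The original proof also has to pass between a posterior on named clusters and a prior on unnamed ones, and its count of profiles assumes that no cluster is empty. Here the divergence is computed on the draws $\omega$ and the domination is proved on $\mathcal H$, so neither point needs separate treatment.

Several ingredients are borrowed. The hypothesis space and the view of a soft clustering as a random hard one are due to Seldin and Tishby. Their prior is also permutation invariant, as they point out. The combination of convexity, change of measure and Markov's inequality is the standard PAC-Bayesian argument (Seeger, 2002; Maurer, 2004). The appearance of mutual information when distributions are compared with their average is classical, and Catoni (2007) discusses it in a PAC-Bayesian setting. Dominating all permutation-invariant distributions by a single one is familiar from the method of types (Cover and Thomas, 1991). It is also the principle behind the post-selection technique of Christandl et al. (2009). Our contribution is to place the blind copy between the posterior and the prior, and to pair it with a prior that gives the constants of (2) directly.

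In Lemma 1, the reduction to $\sum_k b_k(k/N)$ follows Maurer (2004). This sum is the normalizer of Shtarkov (1987) for the Bernoulli family. The bound $2\sqrt N$ also follows from the redundancy bound for the Krichevsky–Trofimov estimator in Willems et al. (1995). Germain et al. (2015) cover the cases $N<8$ of Maurer's inequality by computation. Expressing the height of a unimodal function through its total variation, and comparing that with Fisher information, is a known device; see, for example, Clarkson (2019).

## 6. Discussion and Future Work

The proof separates two costs in the co-clustering bound. The terms $\sum_i m_i\ln n_i+M\ln|\mathcal Y|$ pay for describing a labeled grid up to the order of its rows and columns. The mutual information pays for treating different rows or columns differently.

Independence within the blind copy is needed only to evaluate the divergence in closed form. Lemma 4 applies to every symmetric distribution with the given bounds on the numbers of blocks, even one chosen after seeing the sample. It would be interesting to use this freedom for models with dependent assignments, such as clusterings with prescribed sizes.
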